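\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\BN}{BN}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\corr}{corr}

\title{How Much Can Stacked Batch Normalization\\ Amplify Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santurkar, Tsipras, Ilyas and M\k{a}dry bounded the effect of one batch normalization (BatchNorm) layer on the Lipschitzness and smoothness of the loss. Their bounds contain an uncontrolled inverse standard deviation, so composing them over many layers allows exponential growth. We determine the worst case for a block of $L$ linear layers, each followed by BatchNorm. Let $\Phi$ be the Gaussian relative entropy between the covariance of the input batch and the identity. For all orthogonal weights and at every width, the block amplifies gradients by at most $\exp(\sqrt{L\Phi}+\Phi)$. There is a corresponding bound for the full Hessian, and both bounds extend to arbitrary invertible weights. The square root is optimal for every nonsingular batch of width at least three: suitable weights amplify by $\exp((1/4-o(1))\sqrt{L\Phi})$ as $L\to\infty$. The leading constant is optimal too, since $1/4$ improves to $1-\varepsilon$ once the width and $\Phi$ are large.
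\end{abstract}

\section{Introduction}

Batch normalization (BatchNorm)~\cite{IS} standardizes each unit of a network over the current batch. An influential account of its success, due to Santurkar et al.~\cite{STIM}, is that it makes the optimization landscape smoother. Their main theorem bounds the gradient of the loss after a \emph{single} BatchNorm layer is inserted. A companion theorem bounds the curvature in the gradient direction.

Networks contain many such layers, and what is known about their joint effect points in two directions. With linear activations and \emph{random} orthogonal weights, the expected logarithm of the gradient norm is bounded independently of the depth~\cite{MJO}. With \emph{worst-case} orthogonal weights, the Lipschitz constant can be exponential in the depth, but the known examples use batches exponentially close to singular ones~\cite{SHDJ}. The theorem of~\cite{STIM} concerns a given batch and arbitrary weights. Neither result says what happens to it under composition.

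\paragraph{Our Contributions.}
We extend the bounds of~\cite{STIM} to a block of $L$ linear layers with BatchNorm, placed anywhere in a network. The new bounds involve no statistics of the hidden layers. For orthogonal weights, the amplification of the gradient is at most
\[
\exp\big(\sqrt{L\Phi}+\Phi\big),
\]
where $\Phi$ measures how far the input batch is from being white. We also bound the curvature in every direction, jointly in the inputs and all the weights.

We then show that this is the correct answer. For \emph{every} nonsingular batch of width $d\ge3$, the largest amplification is $\exp(\Theta(\sqrt{L\Phi}))$ at large depth, with universal constants. When $d$ and $\Phi$ are large, the lower bound matches the leading constant as well.

Finally, for random orthogonal weights, our estimate improves the dependence on the width in the bound of~\cite{MJO} from $d^5$ to $d^{3/2}$.

Section~\ref{sec:depth} explains the ideas and Section~\ref{sec:theory} states the results. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}. All proofs are in Appendix~\ref{app}.

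\section{Batch normalization and depth}\label{sec:depth}

For a batch of size $m$, we give $\R^m$ the averaged inner product $\ip{y}{z}=\frac1m\sum_k y_kz_k$, with norm $|\cdot|$. BatchNorm maps the values $y\in\R^m$ of a unit to $\hat y=(y-\ip{y}{\one}\one)/\sigma$, where $\sigma$ is their standard deviation. Suppose $\hat y$ is multiplied by a gain $\gamma$, and the loss has gradient $g$ with respect to the result. In this notation, the Lipschitzness theorem of~\cite{STIM} reads
\begin{equation}\label{eq:single}
|\nabla_y\hL|^2\le\frac{\gamma^2}{\sigma^2}\Big(|g|^2-\ip{g}{\one}^2-\ip{g}{\hat y}^2\Big).
\end{equation}

\subsection{Does the single-layer bound survive composition?}

Inequality~\eqref{eq:single} is favorable when $\sigma\ge|\gamma|$. Inside a stack we cannot count on this. If the gains are $1$ and an orthogonal matrix is applied to normalized units, the resulting variances average to $1$. Unless they are all equal, some unit has $\sigma<1$. Each layer therefore contributes a factor of at least $1$, and we have to control the product of $L$ such factors.

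We do so by charging each factor to a potential. Normalizing a unit with $\sigma=e^{-t}$ can amplify a gradient by $e^t$. It also moves the batch closer to being white, lowering the potential by about $t^2$ for small $t$. The total decrease is at most $\Phi$, so the exponents $t$ sum to at most about $\sqrt{L\Phi}$.

\subsection{Can the small amplifications accumulate?}

This argument might seem wasteful. If the standard deviations were treated as constants, the block would be a linear map between two batches with nonsingular covariances, and its norm would be bounded independently of $L$. The true Jacobian differs from that map only by orthogonal projections, which are the source of the subtracted terms in~\eqref{eq:single}.

These projections turn out to cause the growth. Each one shortens a perturbation, but it also redirects it. We use them to move a perturbation onto a unit that is about to be expanded, and off that unit before it is contracted again.

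\section{Theoretical Analysis}\label{sec:theory}

\subsection{Setup}

A batch is a matrix $X\in\R^{d\times m}$ with one row $x_j$ per unit, and $\|X\|^2=\sum_j|x_j|^2$. Gradients with respect to batches refer to this norm. For weights and other linear maps, $\|\cdot\|$ is the operator norm. A \emph{block} of depth $L$ is the map $F(X)=X_L$, where
\[
X_0=X,\qquad Y_\ell=W_\ell X_{\ell-1},\qquad X_\ell=\BN(Y_\ell).
\]
Here $W_\ell\in\R^{d\times d}$ is invertible and $\BN$ standardizes each row. We call the block \emph{orthogonal} if all $W_\ell$ are orthogonal. We study $\hL=\loss\circ F$, where $\loss$ is any function that is twice differentiable at $F(X)$. As in~\cite{STIM}, $\loss$ may contain further nonlinear layers, and $X$ may be the output of earlier ones. Nonzero gains are absorbed into the next weight matrix, shifts are removed by the next centering, and the last gains and shifts are part of $\loss$.

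Let $C(X)\in\R^{d\times d}$ be the batch covariance. We assume that it is nonsingular, which requires $m>d$. Define
\[
\Phi(X)=\tfrac12\big(\tr C(X)-d-\log\det C(X)\big)\ge0 .
\]
This is the relative entropy of $\mathcal N(0,C(X))$ with respect to $\mathcal N(0,I)$. It vanishes exactly when the batch is \emph{white}, that is, when $C(X)=I$.

Centering $X$ does not change the output, and neither does rescaling $X$ or any $W_\ell$ by a positive number. We therefore take $X$ centered, $\tr C(X)=d$ and $\|W_\ell\|=1$. We write $\Phi=\Phi(X)$ and set
\[
B=\Phi+\sum_{\ell=1}^L\log\frac1{|\det W_\ell|},\qquad K=\exp\big(\sqrt{LB}+B\big).
\]
For an orthogonal block, $B=\Phi$. Without BatchNorm such a block would be an isometry, so any amplification is due to the normalization.

\subsection{Theoretical Results}

Our first result keeps the subtracted terms of~\eqref{eq:single} and replaces all $L$ inverse standard deviations by the single factor $K$. Let $G=\nabla\loss(F(X))$. Write $g_j$ and $\hat y_j$ for the rows of $G$ and of $F(X)$.

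\begin{theorem}[Lipschitzness at any depth]\label{thm:lip}
Every block satisfies $\|DF(X)\|\le K$ and
\[
\|\nabla_X\hL\|^2\le K^2\sum_{j=1}^d\Big(|g_j|^2-\ip{g_j}{\one}^2-\ip{g_j}{\hat y_j}^2\Big).
\]
For every $\ell$, the squared Frobenius norm of $\nabla_{W_\ell}\hL$ is at most $d$ times the right-hand side.
\end{theorem}

In particular, an orthogonal block can have $\|DF(X)\|\ge e^{cL}$ only if $\det C(X)\le e^{-c'L}$, where $c'>0$ depends only on $c>0$.

The same factor controls the curvature. The next bound covers all directions, including those that change several layers at once.

\begin{theorem}[Smoothness at any depth]\label{thm:smooth}
Let $f(s)$ be the value of $\hL$ at the input $X+sV$ and the weights $W_\ell+sU_\ell$. Let $H$ be the Hessian of $\loss$ at $F(X)$. Then
\[
|f''(0)|\le K^2\big(\|H\|+2(L+1)\|G\|\big)\Big(\|V\|+\sqrt d\sum_{\ell=1}^L\|U_\ell\|\Big)^2 .
\]
\end{theorem}

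We now show that these bounds are attained. Let $\Lambda_L(X)$ be the maximum of $\log\|DF(X)\|$ over orthogonal blocks of depth $L$.

\begin{theorem}[The square-root law holds for every batch]\label{thm:lower}
Let $X$ be any nonsingular batch with $\Phi>0$.
\begin{enumerate}
\item[(a)] If $d\ge3$, then
\[
\frac14\le\liminf_{L\to\infty}\frac{\Lambda_L(X)}{\sqrt{L\Phi}}\le\limsup_{L\to\infty}\frac{\Lambda_L(X)}{\sqrt{L\Phi}}\le1 .
\]
\item[(b)] For every $\varepsilon>0$ there is a number $D$, depending only on $\varepsilon$, such that $1/4$ can be replaced by $1-\varepsilon$ whenever $d\ge D$ and $\Phi\ge D$.
\end{enumerate}
Both lower bounds are attained in a direction $V=AX$, where $A\in\R^{d\times d}$ does not depend on $L$.
\end{theorem}

To turn this into a statement about losses, let $Z=DF(X)[V]$. The linear loss with gradient $Z/\|Z\|$ is $1$-Lipschitz, and the derivative of $\hL$ in the direction $V$ is $\|Z\|$. The loss $\frac12\|\cdot-F(X)\|^2$ has $G=0$ and $\|H\|=1$, and the second derivative of $\hL$ in that direction is $\|Z\|^2$. Hence the leading terms $\sqrt{L\Phi}$ and $2\sqrt{L\Phi}$ of $\log K$ and $\log K^2$ cannot be multiplied by any universal constant below $1$. The same is true in weight space, because $V=AX$ has the same effect as $U_1=W_1A$.

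Our estimate also sharpens what is known at random initialization.

\begin{corollary}[Random orthogonal weights]\label{cor:haar}
If the $W_\ell$ are independent Haar orthogonal matrices, then at every depth
\[
\E\log\|DF(X)\|\le\sqrt{d+2}\,\big(2\Phi+3\sqrt\Phi\big).
\]
For a $1$-Lipschitz loss, the same quantity plus $\frac12\log d$ bounds $\E\log\|\nabla_{W_\ell}\hL\|_F$.
\end{corollary}

In terms of the isometry gap $\phi=2\Phi/d$, the last bound is $O(d^{3/2}\phi+d\sqrt\phi+\log d)$. Theorem~5 of~\cite{MJO}, whose model corresponds to $m=d+1$, gives $O(d^5(\phi^3+1))$.

\section{Related work}\label{sec:related}

Our starting point is the single-layer analysis of Santurkar et al.~\cite{STIM}. Roulet and Harchaoui~\cite{RH} give per-layer Lipschitz and smoothness constants in terms of the small number added to the variance in practice. Yang et al.~\cite{YPR} show in a mean-field analysis that gradients grow exponentially with depth for Gaussian weights. This is consistent with Theorem~\ref{thm:lip}, since $B$ is then linear in $L$.

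Daneshmand et al.~\cite{DJB} study the orthogonalizing effect of BatchNorm. The log-determinant potential and its monotonicity under normalization are due to Joudaki et al.~\cite{JDB}. Meterez et al.~\cite{MJO} bound the Jacobian of each layer by the current \emph{value} of this potential, which decays when the weights are random. We use its \emph{decrement}, and so need no randomness.

The closest lower bound is that of Soleymani et al.~\cite{SHDJ}. They obtain exponential Lipschitz constants by comparing a singular batch with an exponentially close nonsingular one. Theorem~\ref{thm:lip} shows that, for orthogonal weights, an exponentially large Jacobian requires an exponentially small determinant. Theorem~\ref{thm:lower} rests on a different mechanism. Its batch is fixed and can be very well conditioned, and its perturbation preserves the row space.

Some of our tools have relatives in other fields. Determinant and inverse-trace potentials are used by Shah and Detherage~\cite{SD,DS} to analyze randomized orthogonalization, and the exact decay in the proof of Corollary~\ref{cor:haar} is analogous to the one in~\cite{DS}. The ``reset'' in Appendix~\ref{app:lower} is L\"owdin's symmetric orthogonalization~\cite{Low}. The trade-off between linear progress and quadratic dissipation is familiar from finite-time thermodynamics~\cite{SB}.

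\section{Conclusions}\label{sec:concl}

We have determined how the single-layer Lipschitz and smoothness bounds for BatchNorm compose across linear layers. With orthogonal weights, a fixed nonsingular batch never produces exponential growth. At width three or more, however, it does produce growth $\exp(\Theta(\sqrt{L\Phi}))$ for suitable weights, unless it is exactly white.

Our blocks contain no nonlinearity between their layers. Our lower bounds are asymptotic in the depth and use specially chosen weights, and we do not claim that training finds such weights. The exact constant in Theorem~\ref{thm:lower} at small $d$ or small $\Phi$ remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Useful facts and setup}

Let $\sigma_{\ell,j}$ be the standard deviation of row $j$ of $Y_\ell$. Put
\[
\mu_\ell=1/\min_j\sigma_{\ell,j},\qquad \pi_\ell=\mu_1\cdots\mu_\ell,\qquad \pi_0=1 .
\]
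Since $\sum_j\sigma_{\ell,j}^2\le\tr C(X_{\ell-1})=d$, we have $\mu_\ell\ge1$. Also put $\psi(\sigma)=\frac12(\sigma^2-1)-\log\sigma\ge0$.

\begin{fact}[Derivatives of BatchNorm]\label{fact:der}
On one row, $D\BN(y)$ is $1/\sigma$ times the orthogonal projection onto $\{\one,\hat y\}^\perp$, and $|D^2\BN(y)[v,v]|\le2|v|^2/\sigma^2$. Hence
\[
\|D\BN(Y_\ell)\|\le\mu_\ell,\qquad \|D^2\BN(Y_\ell)[V,V]\|\le2\mu_\ell^2\|V\|^2 .
\]
\end{fact}
\begin{proof}
Write $v/\sigma=\beta\one+\alpha\hat y+w$ with $w\perp\one,\hat y$. Then
\[
\BN(y+sv)=\frac{(1+s\alpha)\hat y+sw}{\sqrt{(1+s\alpha)^2+s^2|w|^2}}
=\hat y+sw-\frac{s^2}2\big(2\alpha w+|w|^2\hat y\big)+O(s^3).
\]
The vector in parentheses has norm at most $2(\alpha^2+|w|^2)$. For a matrix $V$, use $\sum_j|v_j|^4\le\|V\|^4$.
\end{proof}

\begin{fact}[The cost of normalization]\label{fact:cost}
Let $\delta_\ell=\sum_j\psi(\sigma_{\ell,j})$. Then $\Phi(Y_\ell)-\Phi(X_\ell)=\delta_\ell$ and $\sum_\ell\delta_\ell\le B$. For an orthogonal block, $\delta_\ell=\Phi(X_{\ell-1})-\Phi(X_\ell)$.
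\end{fact}
\begin{proof}
Normalization changes the trace of the covariance from $\sum_j\sigma_{\ell,j}^2$ to $d$, and divides its determinant by $\prod_j\sigma_{\ell,j}^2$. This gives the first identity. Multiplication by $W_\ell$ does not increase the trace, and it multiplies the determinant by $(\det W_\ell)^2$. So $\Phi(Y_\ell)\le\Phi(X_{\ell-1})-\log|\det W_\ell|$, with equality for orthogonal $W_\ell$. Sum over $\ell$ and use $\Phi(X_L)\ge0$.
\end{proof}

\subsection{Lipschitzness and smoothness proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
For $0<\sigma\le1$, let $z=1-\sigma^2$. Then $\psi(\sigma)=\frac12(-\log(1-z)-z)\ge z^2/4$, and so
\[
\log(1/\sigma)=\psi(\sigma)+z/2\le\psi(\sigma)+\sqrt{\psi(\sigma)} .
\]
By Fact~\ref{fact:cost} and Cauchy--Schwarz,
\begin{equation}\label{eq:prod}
\log\pi_L\le\sum_{\ell=1}^L\big(\delta_\ell+\sqrt{\delta_\ell}\big)\le B+\sqrt{LB}.
\end{equation}
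The chain rule and Fact~\ref{fact:der} give $\|DF(X)\|\le\pi_L\le K$.

Backpropagation through the last normalization first projects each $g_j$ onto $\{\one,\hat y_j\}^\perp$. The projected matrix $G^\perp$ has squared norm equal to the sum in the theorem. The remaining factors have total norm at most $\pi_L$. Hence $\nabla_X\hL$ and every $\nabla_{Y_\ell}\hL$ have norm at most $K\|G^\perp\|$. Finally, a change $U$ in $W_\ell$ changes $Y_\ell$ by $UX_{\ell-1}$, and $\|UX_{\ell-1}\|\le\sqrt d\,\|U\|\le\sqrt d\,\|U\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Dots denote derivatives at $s=0$. Let $\nu_\ell=\|V\|+\sqrt d\sum_{k\le\ell}\|U_k\|$ and $\nu=\nu_L$. We have
\[
\dot Y_\ell=U_\ell X_{\ell-1}+W_\ell\dot X_{\ell-1},\qquad
\ddot Y_\ell=2U_\ell\dot X_{\ell-1}+W_\ell\ddot X_{\ell-1}.
\]
By induction, $\|\dot Y_\ell\|\le\pi_{\ell-1}\nu_\ell$ and $\|\dot X_\ell\|\le\pi_\ell\nu_\ell$. Fact~\ref{fact:der} then gives
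\[
\|\ddot X_\ell\|\le\mu_\ell\|\ddot X_{\ell-1}\|+2\pi_\ell\|U_\ell\|\nu+2\pi_\ell^2\nu^2 .
\]
Dividing by $\pi_\ell^2$ and using $\mu_\ell,\pi_\ell\ge1$, we get
\[
\frac{\|\ddot X_\ell\|}{\pi_\ell^2}\le\frac{\|\ddot X_{\ell-1}\|}{\pi_{\ell-1}^2}+2\|U_\ell\|\nu+2\nu^2 .
\]
Since $\ddot X_0=0$, it follows that $\|\ddot X_L\|\le2(L+1)\pi_L^2\nu^2$. Now use $|f''(0)|\le\|H\|\|\dot X_L\|^2+\|G\|\|\ddot X_L\|$ and~\eqref{eq:prod}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haar}]
By the proof of Theorem~\ref{thm:lip}, it suffices to bound $\E\log\pi_L$. Write $C_\ell=C(X_\ell)$, $\Phi_\ell=\Phi(X_\ell)$ and $R_\ell=\tr C_\ell^{-1}-d$. If $w_j^\top$ are the rows of $W_{\ell+1}$, then
\[
\tr C_{\ell+1}^{-1}=\sum_j(w_j^\top C_\ell w_j)(w_j^\top C_\ell^{-1}w_j).
\]
For a uniform unit vector $w$ and symmetric matrices $S,T$,
\[
\E(w^\top Sw)(w^\top Tw)=\frac{\tr S\,\tr T+2\tr(ST)}{d(d+2)} .
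\]
Hence $\E[R_{\ell+1}\mid X_\ell]=\frac d{d+2}R_\ell$. Also $\Phi_\ell\le R_\ell/2$, because $\log(1/\lambda)\le1/\lambda-1$.

Let $\lambda_i$ be the eigenvalues of $C_0$, so that $2\Phi=\sum_i(\lambda_i-1-\log\lambda_i)$. This gives $1/\lambda_{\min}\le e^{2\Phi+1}$. Using $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$, it also gives
\[
R_0=\sum_i(\lambda_i-1)^2/\lambda_i\le4\Phi/\lambda_{\min}.
\]
Put $n=d+2$ and $k_0=\lceil\Phi+1\rceil$. Since $(d/(d+2))^n\le e^{-2}$, we obtain $\E\Phi_{kn}\le\Phi e^{-2(k-k_0)}$.

The first $k_0n$ layers contribute at most $\sqrt{k_0n\Phi}$ to $\sum_\ell\sqrt{\delta_\ell}$. For $k\ge k_0$, the $n$ layers after layer $kn$ contribute at most $\sqrt{n\Phi_{kn}}$. By~\eqref{eq:prod} and Jensen's inequality,
\[
\E\log\pi_L\le\Phi+\sqrt{n\Phi}\Big(\sqrt{\Phi+2}+\frac1{1-e^{-1}}\Big)\le\sqrt n\,\big(2\Phi+3\sqrt\Phi\big).\qedhere
\]
\end{proof}

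\subsection{Which covariances can a block reach?}

To treat all batches at once, we show that the potential can be redistributed among the units with arbitrarily small loss. Throughout, $\Phi>0$.

For a positive definite $C$ of trace $d$, call an orthonormal basis $(q_i)$ \emph{balanced} if $q_i^\top Cq_i=1$ for all $i$. A traceless quadratic form vanishes at some unit vector, and it is again traceless on the orthogonal complement of that vector. Applying this repeatedly to $C-I$ shows that balanced bases exist, and that every unit vector $q$ with $q^\top Cq=1$ belongs to one. We write $\corr(C)=\diag(C)^{-1/2}C\diag(C)^{-1/2}$.

\begin{lemma}[Reachable covariances]\label{lem:reach}
Let $\mathcal R$ be the set of matrices $QC(F(X))Q^\top$, where $Q$ is orthogonal and $F$ is an orthogonal block of any positive depth. Its closure contains every positive definite $C_*$ with $\tr C_*=d$ and $\det C_*=\det C(X)$.
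\end{lemma}
\begin{proof}
Rotating to a balanced basis shows that $C(X)\in\mathcal R$. Members of $\mathcal R$ have trace $d$ and, by Fact~\ref{fact:cost}, determinant at least $\det C(X)$. So $\overline{\mathcal R}$ is a compact set of positive definite matrices. It is invariant under $\corr$ and under orthogonal conjugation. Let $\mathcal K$ be its nonempty compact subset on which the determinant equals $\det C(X)$.

\emph{Step 1: a flow on $\mathcal K$.} Fix $i\ne j$ and let $\Omega=E_{ij}-E_{ji}$, where the $E_{ij}$ are matrix units. For positive definite $\Gamma$ with unit diagonal,
\[
T_s(\Gamma):=\corr(e^{s\Omega}\Gamma e^{-s\Omega})=\Gamma+s\,\Xi(\Gamma)+O(s^2),
\]
where
\[
\Xi(\Gamma)=\Omega\Gamma-\Gamma\Omega-S\Gamma-\Gamma S,\qquad S=\Gamma_{ij}(E_{ii}-E_{jj}).
\]
The matrix $\Xi(\Gamma)$ has zero diagonal, and $\tr(\Gamma^{-1}\Xi(\Gamma))=-2\tr S=0$. Thus the flow $\Gamma(s)$ of the smooth vector field $\Xi$ preserves the diagonal and the determinant. The error term above is locally uniform. By the convergence of Euler's method, $(T_{s/n})^n(\Gamma)\to\Gamma(s)$ as $n\to\infty$, for small $|s|$. Hence $\Gamma\in\mathcal K$ implies $\Gamma(s)\in\mathcal K$.

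\emph{Step 2: first-order conditions.} Let $P=C_*^{-1}$, and let $C$ minimize $\tr(PC)$ over $\mathcal K$. Differentiating along orthogonal conjugations gives $PC=CP$, so $Z=PC$ is symmetric. Write all matrices in a basis that is balanced for $C$. Step~1 gives
\[
0=\tr(P\,\Xi(C))=-2C_{ij}(Z_{ii}-Z_{jj}).
\]
Form the graph with an edge $\{i,j\}$ whenever $C_{ij}\ne0$. If it is connected, all $Z_{ii}$ equal $z:=\tr Z/d$.

Otherwise, note that $C\ne I$ because $\Phi>0$, so there is an edge $\{i,k\}$. Take $j$ in another component and rotate $q_i,q_j$ by a small nonzero angle. The basis stays balanced because $C_{ij}=0$. All old edges persist, and the edge $\{j,k\}$ appears. Repeating this shows that every balanced basis is a limit of balanced bases with connected graphs. Therefore $q^\top Zq=z$ for every unit vector $q$ with $q^\top Cq=1$.

\emph{Step 3: identifying the minimizer.} Let $\lambda_i$ and $z_i$ be the eigenvalues of $C$ and $Z$ in a common eigenbasis. Step~2 says that $\sum_ip_i(z_i-z)=0$ for all $p\ge0$ in the hyperplane $\sum_ip_i(\lambda_i-1)=0$. These $p$ include a relative neighborhood of $(1,\dots,1)$, so the first linear form is a multiple of the second. Hence $P=\xi C^{-1}+\zeta I$ for some real $\xi,\zeta$.

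If $\xi<0$, then $P$ is a strictly increasing function of $C$. Exchanging two eigenvectors of $C$ with different eigenvalues would then lower $\tr(PC)$. So $\xi\ge0$. Both $C^{-1}C_*$ and $PC$ have positive eigenvalues and determinant $1$. The AM--GM inequality gives
\[
d=\tr(PC_*)=\xi\tr(C^{-1}C_*)+\zeta d\ge(\xi+\zeta)d=\tr(PC)\ge d .
\]
Equality in the last step forces $PC=I$, that is, $C=C_*$.
\end{proof}

From now on we perturb the input along $X+sAX$, with the weights fixed. Dots denote derivatives at $s=0$, and undotted rows are evaluated at $s=0$ unless stated otherwise. A row $h$ of a normalized layer is a \emph{hub} if it is orthogonal to all the other rows. The \emph{signal} on another row $y$ is
\[
c(y)=\ip{\dot h}{y}+\ip{h}{\dot y}.
\]
At the output of a block,
\begin{equation}\label{eq:signal}
|c(y)|\le\sqrt2\,\|DF(X)[AX]\|,
\end{equation}
so it suffices to make one signal large. We will use the following \emph{linearity rule}. If a layer mixes only rows other than $h$, each new row is a linear combination of old rows, and its signal is the same combination of their signals. Indeed, the derivatives of the coefficients are multiplied by $\ip{h}{y}=0$.

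\begin{lemma}[Preparation]\label{lem:prep}
Let $C_*$ be as in Lemma~\ref{lem:reach}, and fix an orthonormal eigenbasis of it. There is an orthogonal block with the following two properties.
\begin{enumerate}
\item[(i)] The covariance just before its last normalization is diagonal in that basis and is as close to $C_*$ as desired.
\item[(ii)] If an output row is a hub, then among any two combinations $\sum_yt_y\,c(y)$ with linearly independent coefficient vectors, at least one is nonzero for some $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $F_0$ by Lemma~\ref{lem:reach}, so that $C=C(F_0(X))$ has spectrum close to that of $C_*$. We first arrange that $A\mapsto\dot C$ maps onto the symmetric matrices with zero diagonal. Failure of surjectivity is the vanishing of a real-analytic function of the orthogonal weights, namely a sum of squared minors. If all weights are diagonal sign matrices, then $C=\corr(C(X))$ up to signs. Surjectivity holds in that case, because $AC(X)+C(X)A^\top$ ranges over all symmetric matrices. Every connected component of the weight space contains such a point. So an arbitrarily small change of the weights achieves surjectivity.

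Now append a layer whose orthogonal matrix, with rows $q_y^\top$, sends an eigenbasis of $C$ to the given one, matching eigenvalues in order. This gives (i). Let $\sigma_y$ be the standard deviations in this layer. Then
\[
\sum_yt_y\,c(y)=p^\top\dot Cq,\qquad p=q_h/\sigma_h,\qquad q=\sum_yt_yq_y/\sigma_y .
\]
This vanishes for all $A$ only if $p_iq_j+p_jq_i=0$ for all coordinates $i\ne j$. Choose $i$ with $p_i\ne0$. These equations determine $q$ from its $i$th coordinate, so their solution space has dimension at most one. This gives (ii).
\end{proof}

\subsection{Lower bound proofs}\label{app:lower}

In each layer below, the weight matrix is the identity on rows that are not mentioned. Identity layers do not change a normalized batch, so we may pad any block to a larger depth. The preparation and the matrix $A$ are fixed before $L\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
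The upper bound follows from Theorem~\ref{thm:lip}.

\emph{Preparation.} Put $\varphi(\rho)=-\frac12\log(1-\rho^2)$ and fix $0<\Phi_1<\Phi$. Let $C_*$ be the identity except for one pair of units with correlation $\rho_*>0$, where $\varphi(\rho_*)=\Phi$. Apply Lemma~\ref{lem:prep} with the eigenvectors $(1,\pm1)/\sqrt2$ on the pair and coordinate vectors elsewhere. Since $d\ge3$, we obtain a hub $h$ and rows $u,v$ whose correlation $\rho_0>0$ satisfies $\varphi(\rho_0)>\Phi_1$. After exchanging the names $u,v$ if necessary, part (ii) lets us choose $A$ with $c(v)-\frac12\rho_0c(u)\ne0$.

\emph{Reset.} Apply $J=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to $(h,u)$, normalize, and apply $J$ again. For perturbed unit rows with $\ip hu=\omega$, the result is the exactly orthonormal pair
\[
\frac12\Big(\frac{h+u}{\sqrt{1+\omega}}\pm\frac{h-u}{\sqrt{1-\omega}}\Big).
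\]
Up to $O(\omega^2)$, these are $h-\frac\omega2u$ and $u-\frac\omega2h$. Thus the unperturbed rows do not change, and the signals become
\[
c(u)\leftarrow0,\qquad c(v)\leftarrow c(v)-\tfrac12\ip uv\,c(u),
\]
with old values on the right. The second $J$ is absorbed into the next weight matrix, so a reset uses one layer. After an initial reset, $c(u)=0$ and $c(v)\ne0$.

\emph{One round.} Suppose $\ip uv=\rho$ and $c(u)=0$. Rotate $(u,v)$ by an angle $\alpha$ and normalize:
\[
u'=\frac{u\cos\alpha+v\sin\alpha}{\sigma_+},\qquad v'=\frac{v\cos\alpha-u\sin\alpha}{\sigma_-},\qquad\sigma_\pm^2=1\pm\tau,\qquad\tau=\rho\sin2\alpha .
\]
The new correlation is $\rho'=\rho\cos2\alpha/\sqrt{1-\tau^2}$, and therefore
\begin{equation}\label{eq:pair}
\varphi(\rho')=\varphi(\rho)-\varphi(\tau).
\end{equation}
Then perform a reset. By the linearity rule, these two layers restore $c(u)=0$ and multiply $c(v)$ by
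\begin{equation}\label{eq:gain}
\frac{\cos\alpha}{\sigma_-}-\frac{\rho'\sin\alpha}{2\sigma_+}=1+\frac\tau2-\frac\tau4+O(\alpha^2)=1+\frac\tau4+O(\alpha^2).
\end{equation}

\emph{Many rounds.} Run $n$ rounds with $\tau=\sqrt{2\Phi_1/n}$, taking $\alpha=\frac12\arcsin(\tau/\rho)$ in each. We have $n\varphi(\tau)\to\Phi_1<\varphi(\rho_0)$. By~\eqref{eq:pair} and induction, for large $n$ the correlation stays above a positive constant independent of $n$. So $\alpha$ is well defined and is $O(\tau)$. By~\eqref{eq:gain}, the signal is multiplied by $\exp(n\tau/4+O(1))$. The depth is $L=2n+O(1)$, so~\eqref{eq:signal} gives
\[
\Lambda_L(X)\ge\tfrac14\sqrt{L\Phi_1}-O(1).
\]
Let $L\to\infty$, and then let $\Phi_1\uparrow\Phi$.
\end{proof}

To reach the constant $1$, almost every layer must spend almost all of its cost on expanding the one unit that carries the signal. We arrange this by spreading the compensating contractions over many units.

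\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $N\ge16$ be a power of two and let $M=N^2$. Assume $d\ge M(N+1)+3$, and assume that $\Phi$ is large in terms of $N$. We prove that the lower limit is at least $1-O(1/N)$, with an absolute implied constant.

\emph{Step 1: cells.} A \emph{cell} consists of linearly independent unit rows $u,r_1,\dots,r_N$, orthogonal to all other rows, such that
\[
r_k=a+\eta f_k,\qquad \eta>0,\qquad |f_k|=1,\qquad\sum_kf_k=0,\qquad f_k\perp a,u .
\]
We call $u$ its \emph{test row}. Put $b=|a|=\sqrt{1-\eta^2}$. Let $\theta$ be the angle between $u$ and $a$, and define $x$ by $\cos\theta=\tanh x$, so that $\sin\theta=1/\cosh x$. Let $\Psi$ be $-\frac12\log\det$ of the Gram matrix of the cell. An orthogonal change of the rows $r_k$ separates $\sqrt N a$ from $N-1$ combinations of the $\eta f_k$. This gives
\begin{equation}\label{eq:cell}
\Psi=(N-1)\log(1/\eta)-\log b+\log\cosh x+\kappa .
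\end{equation}
Here $e^{-2\kappa}$ is $N$ times the product of the $N-1$ nonzero eigenvalues of $(\ip{f_j}{f_k})_{j,k}$. For a regular simplex these eigenvalues equal $N/(N-1)$, so $\kappa<0$.

A \emph{$t$-step} rotates the pair $u$, $N^{-1/2}\sum_kr_k$ by the angle $\alpha=t/\sqrt N$, fixes the combinations of the $r_k$ whose coefficients sum to zero, and normalizes. Before normalization it acts by
\[
u\mapsto u\cos\alpha-\sqrt N\,a\sin\alpha,\qquad a\mapsto a\cos\alpha+\frac{u\sin\alpha}{\sqrt N},\qquad\eta f_k\mapsto\eta f_k .
\]
All the $r_k$ acquire the same standard deviation $\sigma_r$. The result is therefore a cell with the same $f_k$ and with $\eta'=\eta/\sigma_r$.

Call a cell \emph{admissible} if $0\le x\le N$ and $\eta^2\le1/N$. The following expansions hold uniformly over admissible cells, with errors $O_N(t^2)$, because the quantities are smooth in $(t,x,\eta^2)$ near the compact set $\{0\}\times[0,N]\times[0,1/N]$. The standard deviations are
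\[
\sigma_u=1-tb\cos\theta+O_N(t^2),\qquad\sigma_r=1+\tfrac tN\,b\cos\theta+O_N(t^2).
\]
In their common plane, $u$ turns away from $a$ by the angle $tb\sin\theta$, and $a$ turns toward $u$ by $t\sin\theta/(Nb)$. Since $dx=-d\theta/\sin\theta$,
\[
x'=x-t\Big(b-\frac1{Nb}\Big)+O_N(t^2).
\]
Now $b-1/(Nb)\ge1-3/N$. By Fact~\ref{fact:cost} applied to the cell, $\Psi$ decreases by $\psi(\sigma_u)+N\psi(\sigma_r)$, and $\psi(1+z)=z^2+O(|z|^3)$. Hence there is $t_0(N)>0$ such that, for $0<|t|\le t_0(N)$,
\begin{equation}\label{eq:step}
\frac{x-x'}t\ge1-\frac4N,\qquad\Psi-\Psi'\le\Big(1+\frac2N\Big)t^2,\qquad\sigma_r\ge\frac12,
\end{equation}
and $a$ turns by at most $|\theta'-\theta|/3$.

Let $0<\tau\le t_0(N)$ and $n=\lceil N/((1-4/N)\tau)\rceil$. Assume for now that $\eta^2\le1/N$ throughout; Step~4 verifies this. By~\eqref{eq:step}, we can \emph{discharge} a cell, taking $x$ from $N$ to $0$, in $n$ steps with $0\le t\le\tau$. We can \emph{charge} it, taking $x$ from $0$ to $N$, in $Nn$ steps with $-\tau/N\le t\le0$. In both cases we shorten the last nonzero step to hit the endpoint exactly, and pad with $t=0$.

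After a discharge the test row is $u^+=pu+p'a$, where $u,a$ are the vectors before it. The row $u^+$ is orthogonal to the final $a$, which has turned by at most $\pi/6$. So the component of $u^+$ orthogonal to the initial $a$ has length at least $1/2$. That length is $|p|/\cosh N$. Therefore
\begin{equation}\label{eq:p}
|p|\ge e^N/4 .
\end{equation}

\emph{Step 2: transferring a signal.} Let $h$ be the hub, and let $w,u$ be two other rows with $w\perp u$. Let $Z$ be the matrix with rows $h,w,u$, and let $E$ be the derivative of their Gram matrix. Then $E$ has zero diagonal and $E_{hw}=c(w)$. A \emph{transfer from $w$ to $u$} consists of two layers on these three rows, with weights $Q$ and then $Q^\top$, where
\[
Q=\frac13\begin{pmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{pmatrix}\begin{pmatrix}1&0&0\\0&1&0\\0&0&\chi\end{pmatrix},\qquad\chi\in\{1,-1\}.
\]
The three rows are orthonormal, so a transfer restores the unperturbed rows and has no cost. The derivative after the first layer is $Q\dot Z-\frac12\diag(QEQ^\top)QZ$. After multiplication by $Q^\top$ it is
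\[
\dot Z-\tfrac12SZ,\qquad S=Q^\top\diag(QEQ^\top)Q .
\]
The last normalization adds to the derivative of each row a multiple of that row, which changes no signal. Thus $c(u)$ changes by $-S_{hu}$. For any further row $y$ orthogonal to $w$, the signal $c(y)$ changes by $-\frac12S_{hu}\ip uy$. Moreover,
\[
S_{hu}=2\sum_iQ_{ih}Q_{iu}\big(Q_{ih}Q_{iw}E_{hw}+Q_{ih}Q_{iu}E_{hu}+Q_{iw}Q_{iu}E_{wu}\big)=-\tfrac8{27}\chi\,c(w)+S_0,
\]
where $S_0$ does not depend on $\chi$. Since $\max_\pm|\xi\pm\zeta|\ge|\zeta|$, one choice of $\chi$ gives
\begin{equation}\label{eq:park}
|c_{\rm new}(u)|\ge\tfrac8{27}|c(w)|\ge e^{-2}|c(w)| .
\end{equation}

Suppose instead that $u$ is the test row of a charged cell, that $w$ lies outside this cell, and that we discharge the cell right after the transfer. By the linearity rule,
\[
c(u^+)=p\,c_{\rm new}(u)+\frac{p'}N\sum_kc_{\rm new}(r_k).
\]
The transfer contributes
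\[
-S_{hu}\big(p+\tfrac12p'\ip ua\big)=-\tfrac12S_{hu}\big(p+\ip u{u^+}\big)
\]
to this expression. The coefficients $p,p'$ do not depend on $\chi$. By~\eqref{eq:p}, one choice of $\chi$ gives
\begin{equation}\label{eq:amp}
|c(u^+)|\ge\tfrac4{27}\big(e^N/4-1\big)|c(w)|\ge e^{N-4}|c(w)| .
\end{equation}
In both~\eqref{eq:park} and~\eqref{eq:amp}, $c(w)$ is the signal before the transfer.

\emph{Step 3: preparation and cycles.} Let $C_*$ have $M$ diagonal blocks of size $N$ and be the identity elsewhere. Each block has unit diagonal and a common positive off-diagonal entry, chosen so that its determinant is $e^{-2\Phi/M}$. In each block, take as eigenvectors the normalized columns of the Sylvester--Hadamard matrix, whose first column is constant. Elsewhere take coordinate vectors. Apply Lemma~\ref{lem:prep}.

A matrix that is diagonal in the Hadamard basis has constant diagonal and constant row sums. The normalized rows of each block therefore have the form $a+\eta f_k$ required in Step~1. Attach one of the remaining rows to each block as its test row. This produces $M$ cells with $x=0$. At least three rows are left, each orthogonal to all the others. Take one of them as the hub. By Lemma~\ref{lem:prep}(ii), we can choose $A$ and another of them, $w_0$, with $c(w_0)\ne0$.

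For the exact target $C_*$, the $f_k$ form a regular simplex, $\Psi=\Phi/M$, and $\eta\to0$ as $\Phi\to\infty$. So for large $\Phi$ and a sufficiently close approximation, every cell starts with
\[
\eta^2\le1/N,\qquad\kappa\le0,\qquad\Psi\ge(1-1/N)\Phi/M .
\]
A \emph{cycle} consists of the following operations.
\begin{enumerate}
\item Charge all $M$ cells simultaneously. This does not change $c(w_0)$.
\item For $j=1,\dots,M$, transfer to the test row of cell $j$ and discharge that cell. The source of the transfer is $w_0$ if $j=1$, and the test row of cell $j-1$ otherwise.
\item Transfer from the test row of cell $M$ to $w_0$.
\end{enumerate}
A cycle has $T=(M+N)n+2M+2$ layers and returns every cell to $x=0$. Choose the signs successively so that~\eqref{eq:amp} and~\eqref{eq:park} hold. Then each cycle increases $\log|c(w_0)|$ by at least $M(N-4)-2$. By~\eqref{eq:step}, it lowers the potential of each cell by at most
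\[
\Big(1+\frac2N\Big)\Big(n\tau^2+Nn\frac{\tau^2}{N^2}\Big)\le\Big(1+\frac2N\Big)\frac{\tau^2T}M .
\]

\emph{Step 4: the cells stay admissible.} Set $\tau^2=(1-4/N)\Phi/L$, so that $\tau\le t_0(N)$ for large $L$. After the preparation, run as many complete cycles as fit into depth $L$. Up to and including the first step that might violate $\eta^2\le1/N$, each cell loses potential at most
\[
(1+2/N)(1-4/N)\Phi/M\le(1-2/N)\Phi/M .
\]
So it still has $\Psi\ge\Phi/N^3$. After that step, $\eta\le2/\sqrt N\le1/2$ by~\eqref{eq:step}, and hence $b\ge1/2$. Also $0\le x\le N$ by construction. Now~\eqref{eq:cell} gives
\[
(N-1)\log(1/\eta)\ge\Phi/N^3-N-\log2 .
\]
For $\Phi$ large in terms of $N$, this implies $\eta^2\le1/N$. So no violation occurs.

\emph{Step 5: the growth rate.} As $L\to\infty$, we have $T\sim(M+N)N/((1-4/N)\tau)$, which is $O(\sqrt L)$. The number of cycles is therefore $(1-o(1))L/T$. Using~\eqref{eq:signal} and $L\tau=\sqrt{(1-4/N)L\Phi}$, we conclude that
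\[
\liminf_{L\to\infty}\frac{\Lambda_L(X)}{\sqrt{L\Phi}}\ge\Big(1-\frac4N\Big)^{3/2}\,\frac{M(N-4)-2}{(M+N)N}=1-O(1/N).
\]
Choose $N$ in terms of $\varepsilon$, and then $D$ in terms of $N$.
\end{proof}

\end{document}
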